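\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem*{com}{Comment}
\def\RR{\mathbb R}
\def\NN{\mathbb N}
\def\VV{\mathcal V}
\def\BB{\mathbb B_K}
\def\eps{\varepsilon}
\def\e{\mathbf e}
\def\dd{\,\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\LARGE Non-uniqueness for a Vlasov-Poisson plasma\\ in an external magnetic field\\[2mm] The sharp exponent for admissible fields}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the repulsive Vlasov-Poisson system in three dimensions with an external magnetic field. Knopf's optimal control theory for this system rests on the fact that a field in $L^2(0,T;W^{2,\beta})$ with $\beta>3$ determines a unique strong solution. We show that the number $3$ cannot be lowered. For every $\beta<3$ and every finite $k$ we construct a nonnegative datum in $C^k_c$ and an arbitrarily small divergence-free field in $C([0,T];W^{2,\beta})$, smooth for $t>0$, for which there is a continuum of continuous, compactly supported solutions and no strong solution. Each of these solutions is a uniform limit of classical solutions with the same datum, along smooth fields that converge strongly. For $\beta=3$, bounded compactly supported solutions are still unique. The failure is purely nonlinear, since the linear Vlasov equation is well posed for our fields.\\

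\textit{Keywords}: Vlasov-Poisson equation, external magnetic field, non-uniqueness, field-state operator, mixing.
\end{abstract}

\section{Introduction}

A collisionless plasma in an external magnetic field $B=B(t,x)$ is described by the initial value problem
\begin{equation}\label{VP}
\begin{cases}
\partial_tf+v\cdot\partial_xf+(E_f+v\times B)\cdot\partial_vf=0,\qquad f|_{t=0}=\mathring f,\\[1mm]
E_f(t,x)=\iint\mathcal N(x-x')f(t,x',v')\dd v'\dd x',\qquad \mathcal N(x)=x/|x|^3.
\end{cases}
\end{equation}
The unknown $f=f(t,x,v)\ge0$ is the density of particles in the phase space $\RR^3\times\RR^3$, and $E_f$ is their electric field. For $B=0$, global classical solutions are due to K.~Pfaffelmoser \cite{pfaff} and to P.-L.~Lions and B.~Perthame \cite{lp}. Weak solutions are unique if they have compact support (R.~Robert \cite{robert}) or bounded charge density (G.~Loeper \cite{loeper}). A.~Rege \cite{rege} proved corresponding uniqueness theorems for fields $B$ that are Lipschitz in $x$; see also the stability estimates in \cite{bgij}.

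P.~Knopf \cite{knopf} uses $B$ as a control. His set of admissible fields is
\[
\BB=\{B\in\VV:\|B\|_\VV\le K\},\qquad \VV=L^2\big(0,T;W^{2,\beta}\cap H^1(\RR^3;\RR^3)\big),
\]
with $\beta>3$. For nonnegative $\mathring f\in C^2_c$ he proves that every $B\in\BB$ induces a unique strong solution $f_B$, and that the \emph{field-state operator} $B\mapsto f_B$ is Lipschitz continuous and compact. The existence of optimal controls in \cite{knopf} and the subsequent theory in \cite{knopf2,kw} are built on this operator.

It is natural to expect that $\beta>3$ is only needed for the differentiability of $f_B$. If $\beta$ is slightly smaller than $3$, the fields still lie in $W^{1,q}$ with large $q$ and are H\"older continuous with exponent close to $1$. For a given electric field the Vlasov equation is then well posed by the theory of R.~DiPerna and P.-L.~Lions \cite{dl}, and the Coulomb coupling alone is covered by Loeper's theorem. We show that these two uniqueness theorems cannot be combined:
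\begin{itemize}
\item For every $\beta<3$ and $k\in\NN$ there are a nonnegative $\mathring f\in C^k_c$ and a divergence-free $B\in\BB$ for which \eqref{VP} has a \emph{continuum} of continuous, compactly supported solutions and \emph{no} strong solution (Theorem \ref{MAIN}).
\item All these solutions are limits of classical states $f_{B_n}$ with $B_n\to B$ in $\VV$. For this datum the field-state operator has no continuous extension from smooth fields to $\BB$ (Corollary \ref{COST}).
\item For $\beta=3$, bounded compactly supported solutions are unique (Proposition \ref{UNIQ}). This follows from a standard argument and shows that the range $\beta<3$ is exact.
\end{itemize}

Non-uniqueness for the Vlasov-Poisson system is the subject of the recent preprints \cite{iac} (one dimension, with forcing) and \cite{sharp} (three dimensions). In the absence of external terms it cannot occur among solutions of bounded density. For linear transport equations, it is known for Sobolev fields and unbounded solutions \cite{ms,bck}, and for continuous fields that violate Osgood's condition \cite{ck}. For nonlinear Fokker-Planck equations it has been obtained with rough external drifts in Lebesgue spaces \cite{lu}. Our solutions are bounded and compactly supported, and each is the only bounded solution of its own linear Vlasov equation. We know of no earlier example of this kind for \eqref{VP}.

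The example is an infinite chain of amplifiers that accumulates at $t=0$. Each amplifier mixes a small neutral pattern of charge by the baker's map, waits, and unmixes it again. While the pattern is mixed it is extremely sensitive. The weak electric field of the next smaller pattern spoils the unmixing and leaves a dipole moment, which in turn acts on the next larger pattern. Thus a real parameter travels up from arbitrarily small scales.

The main difficulty is that the mixing must be reversible up to a high power of the length scale. It has to be produced by a Lorentz force, which does no work and whose field does not depend on $v$, and this force cannot cancel the electric field of the plasma. We therefore use a background that no magnetic field near the patterns can disturb, and we correct one coordinate of the particle flow to high order.

Several ingredients have well-known models. G.~Alberti, G.~Crippa and A.~Mazzucato \cite{acm} superposed rescaled exponential mixers to destroy the regularity of a passive scalar. Unmixing from infinitely fine scales at $t=0$ is the idea behind N.~Depauw's example \cite{depauw}. The mixing and unmixing is an echo in the spirit of \cite{echo}, and our corrections are modelled on the removal of aberrations by multipoles in electron optics \cite{scherzer}.

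\section{Notation and preliminaries}

We use the symbols $\VV$ and $\BB$ for all $\beta\ge1$. A \emph{smooth field} is a compactly supported element of $C^\infty([0,T]\times\RR^3;\RR^3)$. The standard basis of $\RR^3$ is $\e_1,\e_2,\e_3$. We quote the following results.

\begin{lem}\label{CITE}
\begin{itemize}
\item[\textnormal{(a)}] \textnormal{(\cite[Thm.\,7, Lem.\,5, 6, 9]{knopf})} Let $0\le\mathring f\in C^2_c(\RR^6)$ and let $B$ be a smooth field. Then \eqref{VP} has a unique compactly supported classical solution $f_B$ on $[0,T]$. It is constant along the measure preserving characteristic flow, and it conserves all $L^p$-norms and the energy. The characteristics starting in $\supp\mathring f$ depend continuously, in the uniform norm, on $B\in L^2(0,T;W^{2,4})$.
\item[\textnormal{(b)}] \textnormal{(\cite[Sec.\,II]{dl})} Let $\mathbf b\in L^1(0,T;W^{1,1}_{\rm loc}(\RR^6;\RR^6))$ be divergence-free with $|\mathbf b|/(1+|z|)\in L^1(0,T;L^\infty)$. If a bounded, compactly supported $h$ solves $\partial_th+\mathbf b\cdot\partial_zh=g\in L^1$ with $h(0)=0$ in the sense of distributions, then $\|h(t)\|_1\le\int_0^t\|g\|_1$.
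\end{itemize}
\end{lem}

\begin{lem}\label{COUL}
Let $\rho\in L^\infty(\RR^3)$ be supported in a ball of radius $R$, and let $E=\mathcal N*\rho$.
\begin{itemize}
\item[\textnormal{(a)}] $\|E\|_\infty\le C\|\rho\|_1^{1/3}\|\rho\|_\infty^{2/3}\le CR\|\rho\|_\infty$. Moreover $E$ is log-Lipschitz and lies in $H^1$, with bounds depending only on $R$ and $\|\rho\|_\infty$.
\item[\textnormal{(b)}] If $0<\delta\le1$ and $|\int g\rho\dd x|\le\delta\|g\|_{W^{1,\infty}}$ for all $g\in W^{1,\infty}$, then $\|E\|_\infty\le C(1+\|\rho\|_\infty)\delta^{1/4}$.
\end{itemize}
\end{lem}

\begin{proof}
Item (a) is classical. For (b), split $\mathcal N$ by a smooth cut-off at radius $\delta^{1/4}$. The inner part has $L^1$-norm at most $C\delta^{1/4}$, and the outer part has $W^{1,\infty}$-norm at most $C\delta^{-3/4}$.
\end{proof}

\section{Admissible fields at and below the exponent three}

\begin{defn}
Let $B\in L^1(0,T;L^\infty)$. A \textbf{bounded solution} is a compactly supported function $f\in L^\infty([0,T]\times\RR^6)$ that satisfies \eqref{VP} in the sense of distributions.
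\end{defn}

A strong solution in the sense of \cite[Def.\,10]{knopf} is in particular a bounded solution with $\partial_vf\in L^2(0,T;L^\infty)$.

\begin{prop}\label{UNIQ}
Let $3\le\beta<\infty$ and $B\in L^2(0,T;W^{2,\beta})$, and let $\mathring f\ge0$ be bounded with compact support. Then \eqref{VP} has at most one bounded solution.
\end{prop}

\begin{proof}
We use the Osgood argument familiar from \cite{loeper}. Let $\omega(d)=d(1+\ln_+\frac1d)$. Then $|B(t,x)-B(t,x')|\le C\|B(t)\|_{W^{2,\beta}}\,\omega(|x-x'|)$. For $\beta=3$ this follows from $\|D_xB\|_r\le Cr\|B\|_{W^{2,3}}$ and Morrey's inequality with $r=4+\ln_+\frac1{|x-x'|}$.

Let $f^1,f^2$ be bounded solutions. Their characteristic systems are locally log-Lipschitz and have measure preserving flows $Z^i=(X^i,V^i)$. By Lemma \ref{CITE}\,(b), $f^i(t)=\mathring f\circ Z^i(t)^{-1}$. Let $d(t)=\sup_{\supp\mathring f}|Z^1(t)-Z^2(t)|$. Then
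\[
|E_{f^1}-E_{f^2}|(t,x)\le\int|\mathcal N(x-X^1)-\mathcal N(x-X^2)|\,\mathring f\dd z\le C\omega(d).
\]
Indeed, both charge densities are bounded, so the set $\{|x-X^1|\le2d\}$ contributes at most $Cd$. On its complement the difference of the kernels is at most $Cd|x-X^1|^{-3}$. Hence $d(t)\le C\int_0^t(1+\|B\|_{W^{2,\beta}})\,\omega(d)$, and Osgood's lemma gives $d=0$.
\end{proof}

\begin{thm}\label{MAIN}
Let $T,K>0$, $1\le\beta<3$ and $k\in\NN$. There exist a nonnegative $\mathring f\in C^k_c(\RR^6)$ and a continuous, compactly supported, divergence-free field
\[
B\in\BB\cap C([0,T];W^{2,\beta})\cap C^\infty(]0,T]\times\RR^3)
\]
with the following properties.
\begin{itemize}
\item[\textnormal{(a)}] Problem \eqref{VP} has bounded solutions $f^s$, $s\in[-1,1]$, with $f^s(t)\ne f^{s'}(t)$ whenever $s\neq s'$ and $0<t\le T$. They are nonnegative and continuous on $[0,T]\times\RR^6$, and they conserve all $L^p$-norms and the energy.
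\item[\textnormal{(b)}] For every $s$ there is a sequence of smooth divergence-free fields in $\BB$ that converges to $B$ in $\VV$ and whose classical solutions with datum $\mathring f$ converge uniformly to $f^s$.
\item[\textnormal{(c)}] On no interval $[0,T']$ with $0<T'\le T$ is there a bounded solution with $\partial_vf\in L^1(0,T';L^\infty)$. In particular there is no strong solution.
\end{itemize}
\end{thm}

\begin{com}
By Sobolev's embedding, $B$ can be taken in $C([0,T];W^{1,q}\cap C^{0,\mu})$ for any prescribed $q<\infty$ and $\mu<1$. The datum is specially constructed and depends on $\beta$ and $k$. We make no claim about arbitrary data or about $k=\infty$.
\end{com}

The rest of the paper proves Theorem \ref{MAIN}. Our fields will be arbitrarily small and supported in the unit ball, so we may assume that $\beta\ge2$ and $k\ge2$.

\section{Construction of the datum and the field}

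\subsection{The background}

Fix a smooth $\Phi:\RR\to[0,1]$ with $\Phi=1$ on $]-\infty,1]$ and $\Phi=0$ on $[2,\infty[$. Near $x=0$ the equation
\[
-\Delta U=4\pi\int\Phi\big(\tfrac12|v|^2+U\big)\dd v,\qquad U(0)=0,
\]
has a smooth radial solution with $|U|\le1$. It is obtained from the radial integral equation by the contraction principle, and it is smooth by elliptic regularity. Let $f_{\rm st}=\Phi(\frac12|v|^2+U(x))$. For small $R_0>0$ let $\mathring f_*$ be $f_{\rm st}$ times a smooth radial cut-off in $x$ that equals $1$ for $|x|\le2R_0$ and $0$ for $|x|\ge3R_0$. Let $f_*$ be the classical solution with this datum and $B=0$, and put $E_*=E_{f_*}$.

\begin{lem}\label{BACK}
If $R_0=R_0(T)$ is small enough, the following holds.
\begin{itemize}
\item[\textnormal{(a)}] If $0\le\mathring f\le2$ is a $C^2$-function supported in $\{|x|\le3R_0,\ |v|\le3\}$, then $f_B$ is supported in $\{|x|\le3R_0+4T,\ |v|\le4\}$ for every smooth field $B$.
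\item[\textnormal{(b)}] For $|x|\le R_0$ and $t\le T_0:=\min\{T,R_0/5\}$ we have $f_*=f_{\rm st}$ and $E_*=-\nabla U$. In particular $(v\times B)\cdot\partial_vf_*=0$ there for every $B$.
\end{itemize}
\end{lem}

\begin{proof}
\textit{Item} (a): As long as $|v|\le4$ on the support, Lemma \ref{COUL}\,(a) gives $\|E_{f_B}\|_\infty\le CR_0<1/T$. Since the magnetic force does no work, speeds change by less than $1$.

\textit{Item} (b): Let $d(t)=\sup\{|f_*-f_{\rm st}|(t,x,v):|x|\le2R_0-5t\}$. Both $E_*$ and $\nabla U$ are radial, so Gauss' theorem gives $|E_*+\nabla U|\le Cd(t)$ for $|x|\le2R_0-5t$. Along a characteristic of $f_*$, the derivative of $f_*-f_{\rm st}$ is $-(E_*+\nabla U)\cdot\partial_vf_{\rm st}$. Only points with $|v|\le4$ contribute to $d(t)$, and their backward characteristics have speed at most $5$. Thus $d(t)\le C\int_0^td$, and $d=0$.
\end{proof}

Let $\xi$ solve $\ddot\xi=-\nabla U(\xi)$ with $\xi(0)=0$ and $\dot\xi(0)=\e_3$. By symmetry $\dot\xi(t)=\nu(t)\e_3$, where $\nu$ is smooth and $\nu(0)=1$. The construction takes place near this trajectory and near $t=0$.

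\subsection{The levels and the initial datum}

Fix an integer $m$ with $m(3/\beta-1)\ge6$, and put
\[
A=(k+7)m,\qquad \Lambda=A+7m,\qquad M=4\Lambda,\qquad \eta=\frac1{100\Lambda}.
\]
We will choose first a large integer $D\ge20$ and then a small $\eps_1>0$. The \emph{levels} $j=1,2,\dots$ have the scales $\eps_{j+1}=\eps_j^{1+\eta}$. On a fixed level $j$ we write
\[
\eps=\eps_j,\quad \ell=\ell_j=\ln\tfrac1\eps,\quad \theta=\frac{\eps_{j+1}}{\eps_j}=\eps^\eta,\quad \alpha=\eps^{A+3m-1},\quad \gamma=\alpha\theta^{\Lambda-4}.
\]
Up to logarithms, $\alpha$ will be the force of a pattern on itself and $\gamma$ the force exerted on it by the next smaller pattern. Note that
\begin{equation}\label{GAMMA}
\alpha\eps^{1/100}\le\gamma\le\alpha,\qquad \eps^\Lambda\le\eps\gamma .
\end{equation}

Constants denoted by $C_0$ or implicit in $O_0(\cdot)$ depend only on $\beta$ and $k$. Those denoted by $C$ or implicit in $O(\cdot)$ may also depend on $T$ and $D$. The symbol $o(1)$ refers to $\eps_1\to0$ with $\beta,k,T,D$ fixed. It is uniform in all other parameters, including the level. For instance, $\ell^C\theta=o(1)$.

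The \emph{variables of level $j$} are $(\tau,y,w)$, where
\[
t=\eps\tau,\qquad x=\xi(t)+\eps^my,\qquad v=\dot\xi(t)+\eps^{m-1}w.
\]
If $B(t,x)=\eps^{m-2}\nu(t)^{-1}b(\tau,y)$, then in the region of Lemma \ref{BACK}\,(b) the characteristic system of a solution $f$ becomes
\begin{equation}\label{CHAR}
y'=w,\qquad w'=\big(\e_3+\eps^{m-1}\nu^{-1}w\big)\times b+G+F.
\end{equation}
Here $G=-\eps^2\int_0^1D^2_xU(\xi+r\eps^my)\,y\dd r$ is the tidal force of the background, and $F=\eps^{2-m}(E_f-E_*)$ is the \emph{stray force}. We have $F=F[f-f_*]$, where for a function $g$ expressed in the variables of level $j$,
\begin{equation}\label{FORCE}
F[g](\tau,y)=\eps^{3m-1}\iint\mathcal N(y-\tilde y)\,g(\tau,\tilde y,\tilde w)\dd\tilde w\dd\tilde y.
\end{equation}
We write a point $(y,w)$ also as $z=(q,p,\zeta)$, with \emph{active} coordinates $q=y_1-D$, $p=w_1$ and \emph{passive} coordinates $\zeta=(y_2,w_2,y_3,w_3)$.

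Let $\chi\ge0$ be smooth, even and supported in $[-\frac14,\frac14]$, with $\int\chi=1$. In the variables of level $j$ at $t=0$, define
\[
H_j(z)=\chi(q)\,\chi^{(M)}(p)\,\chi(y_2)\chi(w_2)\chi(y_3)\,\ell^2\chi(\ell^2w_3),\qquad h_j(x,v)=\eps^AH_j(z),
\]
and set
\[
\mathring f=\mathring f_*+\sum_{j\ge1}h_j .
\]
Then $\|H_j\|_1\le C_0$, $\|H_j\|_{C^M}\le\ell^C$ and $\|h_j\|_{C^k}\le\ell^C\eps^{A-km}\le\eps$. All $h_j$ are supported near $(0,\e_3)$, where $\mathring f_*=1$. Hence $\mathring f\in C^k_c$, and $\mathring f$ satisfies the hypotheses of Lemma \ref{BACK}\,(a). A characteristic that starts in $\supp h_j$ is called a \emph{particle of level $j$}.

\subsection{The baker's map as a magnetic flow}

Let $\Theta$ be a fixed smooth cut-off, centred at $D\e_1$, that equals $1$ for $|y-D\e_1|\le10$ and $0$ for $|y-D\e_1|\ge11$. To a force $u=(u_1,u_2,0)$ depending on $(\tau,y)$ we assign the divergence-free field
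\begin{equation}\label{CURL}
b=\nabla_y\times(\Theta\mathcal A),\qquad \mathcal A(\tau,y)=-\int_0^{y_3}u(\tau,y_1,y_2,r)\dd r.
\end{equation}
Where $\Theta=1$ we have $\e_3\times b=\nabla\mathcal A_3-\partial_{y_3}\mathcal A=u$. We always take $u_2=-2y_2$. The component $u_1$ is assembled from the following \emph{phases}, in which $\sigma=\pm1$ and $r$ is the time since the beginning of the phase.
\begin{itemize}
\item The \emph{rotation} $R(\omega,L)$ has duration $L$ and $u_1=-\omega^2q$.
\item The \emph{kick} has duration $\eps$ and $u_1=4\sigma/\eps$.
\item The \emph{split rotation} of duration $L$ has $u_1=-4q+\sigma(c''+4c)(r)$, where $c(r)=\frac12+4r(L-r)/L$.
\end{itemize}
The \emph{cut} $S(L)$ consists of a kick, a split rotation of duration $L$ and another kick. Throughout a cut, $\sigma$ is the sign of $q$ at its beginning. We use three kinds of \emph{steps}, with phases listed in chronological order:
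\begin{align*}
\text{mixing step:}&\quad S(\tfrac\pi4),\ R(1,\tfrac{3\pi}2);\\
\text{unmixing step:}&\quad R(1,\tfrac\pi2),\ S(\tfrac{3\pi}4);\\
\text{idle step:}&\quad R(1,\tfrac\pi2),\ R(2,\tfrac\pi2),\ R(1,\tfrac\pi2).
\end{align*}
Each step lasts between $3$ and $6$ time units.

The \emph{ideal motion} is given by $y'=w$, $w'=u$, except that in a kick only $p$ changes, with $p'=u_1$. It decouples the active and the passive coordinates. Its passive part is linear and measure preserving, and it conserves $2y_2^2+w_2^2$ and $w_3$. Define the \emph{safe set}
\[
\mathcal S=\big\{z\in[-1,1]^6:\ \sqrt\eps\le|q|,|p|\le1-\sqrt\eps\big\}.
\]

\begin{lem}\label{IDEAL}
In the ideal motion the idle step fixes $(q,p)$, and the other two steps act on $[-1,1]^2$ as the baker's map and its inverse:
\begin{align*}
\text{mixing:}\quad&(q,p)\mapsto\big(2q-\sigma,\tfrac12(p+\sigma)\big),&&\sigma=\sgn q,\\
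\text{unmixing:}\quad&(q,p)\mapsto\big(\tfrac12(q+\sigma),2p-\sigma\big),&&\sigma=\sgn p.
\end{align*}
If a step starts in $\mathcal S$, then $|y-D\e_1|\le9$ during the step, $\sigma q\ge\frac12\sqrt\eps$ during its cut, and $|q|,|p|\le1-\frac12\sqrt\eps$ at its end.
\end{lem}

\begin{proof}
In a split rotation, $\tilde q=q-\sigma c$ satisfies $\tilde q''=-4\tilde q$. Since $c'(0)=4=-c'(L)$, the values of $p$ before and after the cut are $\tilde q'(0)$ and $\tilde q'(L)$. Therefore
\[
S(\tfrac\pi4):(q,p)\mapsto\big(\tfrac12(\sigma+p),\sigma-2q\big),\qquad S(\tfrac{3\pi}4):(q,p)\mapsto\big(\tfrac12(\sigma-p),2q-\sigma\big).
\]
The rotations $R(1,\frac\pi2)$, $R(2,\frac\pi2)$ and $R(1,\frac{3\pi}2)$ map $(q,p)$ to $(p,-q)$, $(-q,-p)$ and $(-p,q)$. This gives the formulas and the bound at the end of the step.

Moreover $|\tilde q'|\le\sqrt2$ and $c(r)\ge\frac12+2\min\{r,L-r\}$. Hence $\sigma q=c+\sigma\tilde q$ attains its minimum over the cut at one of the two ends, where it is at least $\frac12\sqrt\eps$. Finally $|q|\le4$, $|y_2|\le2$ and $|y_3|\le7$ throughout the step.
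\end{proof}

The real motion differs from the ideal one by $O(\eps)$ per step, which is far too much for the coordinate $p$. Fix a step, its starting time $t_0$ near $0$ and a sign $\sigma$. The \emph{branch system} is \eqref{CHAR}, \eqref{CURL} with this $\sigma$, with $F=0$ and with $\Theta\equiv1$. Every step has exactly one phase in which $q$ oscillates with frequency $2$. We call it the \emph{main phase}.

\begin{lem}\label{CORR}
There are polynomials $u^{(1)},\dots,u^{(\Lambda-1)}$ in $y$, whose coefficients are smooth in $(r,t_0)$ and independent of $\eps$, with the following property. If $\sum_i\eps^iu^{(i)}$ is added to $u_1$ during the main phase, then the final value of $p$ in the branch system differs from its ideal value by $O(\eps^\Lambda)$, uniformly in $t_0$ and for initial states in bounded sets.
\end{lem}

The proof is given in the appendix. From now on the real field includes these corrections, while the ideal motion remains as it was.

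During a cut we have two forces $u_1^\sigma$, which we join by
\[
u_1=\sum_{\sigma=\pm1}\phi(\sigma q/\eps)\,u_1^\sigma .
\]
Here $\phi$ is smooth, $\phi=0$ on $]-\infty,0]$ and $\phi=1$ on $[1,\infty[$. We define $b$ by \eqref{CURL} and multiply it by a smooth function of $\tau$ with values in $[0,1]$. This function vanishes near the endpoints of all phases and equals $1$ at distance at least $\eps^{\Lambda+1}$ from them. The curl in \eqref{CURL} does not differentiate $\mathcal A_1$ with respect to $y_1$. Therefore
\begin{equation}\label{BBOUND}
\int_{\rm step}\|b(\tau)\|_\infty\dd\tau\le C,\qquad \|b(\tau)\|_{C^2}\le C\eps^{-3},\qquad \supp b(\tau)\subset\{9\le|y|\le2D\}.
\end{equation}

\begin{lem}\label{STEP}
Suppose that $\|F\|_\infty\le\eps^2$. A solution of \eqref{CHAR} that starts a step in $\mathcal S$ stays within $O(\eps)$ of the ideal motion during this step. Its final value of $p$ is the ideal one plus
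\[
\delta=\int_{\rm step}\Gamma(\tau)F_1(\tau,y(\tau))\dd\tau+O\big(\eps\|F\|_\infty+\eps^\Lambda\big),
\]
where $|\Gamma|\le C_0$. For the idle step, $\int\Gamma\dd\tau=\frac32$.
\end{lem}

\begin{proof}
Parametrize each kick by $r/\eps\in[0,1]$. Then the right-hand side of the branch system is $O(\eps)$-close in $C^1_{\rm loc}$ to the ideal one, which is affine. Add to the branch system the force $F$ and the cut-off in time. The latter amounts to a force whose time integral is $O(\eps^\Lambda)$. By Gronwall's lemma the resulting trajectory is $O(\eps)$-close to the ideal one. By Lemma \ref{IDEAL} it stays where $\Theta=1$, and $\sigma q>\eps$ during the cut. Hence it is the given solution of \eqref{CHAR}.

Its difference from the solution of the branch system solves a linear equation. The matrix of this equation is $O(\eps)$-close to the ideal one, and its source consists of the two added forces. Duhamel's formula gives the assertion, where $\Gamma(\tau)$ is the derivative of the ideal final $p$ with respect to $p(\tau)$. In the three phases of the idle step, $\Gamma$ equals $\cos r$, $-\frac12\sin2r$ and $\sin r$, so its integral is $1-\frac12+1$.
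\end{proof}

\subsection{The field}

Let $P(q)=32\,q^{M+1}/(M+1)!$. Since $M$ and $\chi$ are even, integration by parts gives
\begin{equation}\label{READ}
\int H_j(z)\big(-q-p+P(p+\lambda)\big)\dd z=32\lambda,\qquad\lambda\in\RR.
\end{equation}
The \emph{read-out} with parameter $\lambda\in[-1,1]$ consists of $R(1,\frac\pi2)$ followed by a kick with $u_1=P(q+\lambda)/\eps$. Its field is given by \eqref{CURL} and the cut-off in time, and it satisfies \eqref{BBOUND}. If $\|F\|_\infty\le\eps^2$, Gronwall's lemma shows that a particle entering it at $(q,p,\zeta)\in[-1,1]^6$ leaves with
\begin{equation}\label{OUT}
|w|\le C_0,\qquad w_1=-q+P(p+\lambda)+O(\eps).
\end{equation}

The field $B_j$ of level $j$ is switched on at $\tau=1$. It performs $n$ mixing steps, $D$ idle steps, $n$ unmixing steps and the read-out with $\lambda=0$. The mixing ends at $\tau_n=1+n(\frac{7\pi}4+2\eps)$. We let $n$ be the least integer for which $\kappa:=3\cdot2^n\gamma\tau_nD^{-2}$ is at least $\frac1{16}$. Then
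\begin{equation}\label{KAPPA}
\tfrac1{16}\le\kappa\le\tfrac14,\qquad \eps^{-10}\le2^n\le C/\gamma,\qquad n\le C\ell.
\end{equation}
Let $t_j$ be the physical time at which the read-out ends. Then $t_j\le C\ell_j\eps_j$, so $t_{j+1}<\eps_j$. Thus the fields $B_j$ act on the disjoint intervals $[\eps_j,t_j]$, the smaller levels first. They are smooth, divergence-free and supported in the region of Lemma \ref{BACK}\,(b). By \eqref{BBOUND},
\begin{equation}\label{NORM}
\|B_j(t)\|_{W^{2,\beta}}\le C\eps^{m-2}\,\eps^{-3}\,\eps^{-2m}\,\eps^{3m/\beta}=C\eps^{m(3/\beta-1)-5}\le C\eps_j .
\end{equation}
This is the only place where $\beta<3$ is needed.

Let $\tilde B_j^\lambda$ be the field of level $j$ that performs only the read-out with parameter $\lambda$, starting at $\tau=1$. It also satisfies \eqref{NORM}. We define
\[
B=\sum_{j\ge1}B_j,\qquad B^{J,\lambda}=\sum_{j<J}B_j+\tilde B_J^\lambda\qquad(J\ge2,\ |\lambda|\le1).
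\]
For small $\eps_1$ all these fields lie in $\BB$, and $B$ has the regularity stated in Theorem \ref{MAIN}. The truncated fields $B^{J,\lambda}$ are smooth. As $J\to\infty$ they converge to $B$ in $\VV$ and in $L^\infty$, uniformly in $\lambda$.

\section{Classical solutions for the truncated fields}

In this section $f$ is the classical solution with datum $\mathring f$ and field $B^{J,\lambda}$. Let $f_i$ be the pattern $h_i$ transported by the characteristic flow of $f$. For $t\le\eps_i$, let $g_i$ be $h_i$ transported by the flow of $\ddot x=-\nabla U(x)$.

For $j\le J$ let $W_j(z)$ be the value of $w$ at $t=t_j$ for the particle starting at $z$, in the variables of level $j$. The \emph{output} of level $j$ is
\[
\mathbf s_j=\int H_j(z)W_j(z)\dd z\in\RR^3,\qquad s_j=\mathbf s_j\cdot\e_1 .
\]
Our aim is to show that $s_j$ is an amplified copy of $s_{j+1}$.

\subsection{A priori bounds}

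\begin{lem}\label{APRI}
Let $1\le j\le J$. In the variables of level $j$ the following holds for $0\le t\le t_j$.
\begin{itemize}
\item[\textnormal{(a)}] $\|F\|_\infty\le\alpha\ell^C\le\eps^2$, and $F=F[f_j]+F[f_{j+1}]+o(\gamma)$ uniformly. Moreover $\|f-f_*-\sum_{i<j}g_i\|_\infty\le\eps$.
\item[\textnormal{(b)}] Particles of level $i\ge j$ satisfy $|y|+|w|\le\ell^3$. A particle of level $j$ that starts at $(y,w)$ is at $(y+w,w)+O(\eps^2)$ at time $\tau=1$.
\item[\textnormal{(c)}] If $j<J$, particles of level $j+1$ satisfy $y(\tau)=\theta^{m-1}\tau W_{j+1}+O(\theta^m\ell^4)$ for $\tau\ge1$.
\end{itemize}
\end{lem}

\begin{proof}
\textit{Step 1 - The larger patterns.} Let $i<j$. In the variables of level $i$, the function $\tilde g=\eps_i^{-A}g_i$ solves $\partial_\tau\tilde g+w\cdot\partial_y\tilde g+G\cdot\partial_w\tilde g=0$, and all derivatives of $G$ are locally bounded, uniformly in $i$. For $\tau\le1$ it is supported in $|y-D\e_1|\le1$, $|w|\le1$, and its $C^M$-norm is at most $\ell_i^C$. The equation expresses the time derivative of a $w$-moment of order $d$ by moments of order $d\pm1$ and their $y$-derivatives. Initially all moments of order less than $M$ vanish identically in $y$. Taylor's formula thus gives $|\int\tilde g\dd w|\le\ell_i^C\tau^M$.

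Consequently $|E_{g_i}|\le\ell_i^C\eps_i^{A+4m-3}(t/\eps_i)^M$. We have $t\le C\ell\eps$ and $\eps/\eps_i\le\theta^{1/2}$, and there are at most $\ell$ indices $i<j$. So on level $j$,
\begin{equation}\label{LARGE}
\sum_{i<j}\|F[g_i]\|_\infty\le\alpha\ell^C\theta^{(M-A-4m+3)/2}\le\alpha\ell^C\theta^\Lambda=o(\gamma).
\end{equation}

\textit{Step 2 - The response of the background.} Let
\[
\mathcal R=f-f_*-\sum_{i<j}g_i-\sum_{i\ge j}f_i .
\]
For $t\le t_j$ the magnetic field is supported in $|x-\xi|\le2D\eps^m$, so it vanishes on $\supp g_i$ for $i<j$. Together with Lemma \ref{BACK}\,(b), this shows that the derivative of $\mathcal R$ along the characteristics of $f$ is
\[
-(E_f-E_*)\cdot\partial_v\Big(f_*+\sum_{i<j}g_i\Big).
\]
The last factor is bounded by $C$, and $\mathcal R(0)=0$. Hence $\|\mathcal R\|_\infty\le Ct_j\|E_f-E_*\|_\infty$, with suprema over $t\le t_j$. By Lemma \ref{BACK}\,(a) all supports lie in a fixed ball, so
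\begin{equation}\label{RESP}
\|F[\mathcal R]\|_\infty\le Ct_j\|F\|_\infty,\qquad\text{and thus}\qquad\|F\|_\infty\le2\sum_{i\ge j}\|F[f_i]\|_\infty+o(\gamma).
\end{equation}
For the same reason $\|E_{f_i}\|_\infty\le C\|h_i\|_\infty\le C\ell_i^2\eps_i^A$. This gives the preliminary bound $\|F\|_\infty\le C\ell^2\eps^{A+2-m}\le\eps^2$, and with it the last assertion of (a).

\textit{Step 3 - The particles.} For $\tau\le1$ the magnetic field is supported in $|y|\le2D\theta^m$. Particles of level $j$ do not meet it and satisfy $y''=O(\eps^2)$. Later, \eqref{CHAR} gives $|w|'\le|b|+C\eps^2(1+|y|)$. By \eqref{BBOUND} and \eqref{KAPPA} they satisfy $|w|\le C\ell$ and $|y|\le C\ell^2$.

For the levels $i>j$ we use downward induction on $j$. Put $\tau_*=t_{j+1}/\eps\le C\ell\theta$ if $j<J$, and $\tau_*=0$ if $j=J$. For $\tau\le\tau_*$ these particles satisfy $|y|\le C\theta^m\ell^3$ and $|w|\le C\theta^{m-1}\ell^3$, by the induction hypothesis or by the definition of $h_i$. After $\tau_*$ there is no magnetic field in $|y|\le1$, so $y''=O(\eps^2)$ there. Since $\eps^2\ell^2\le\theta^m$, it follows that
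\[
y(\tau)=\tau w(\tau_*)+O(\theta^m\ell^4),\qquad |y|+|w|\le1 .
\]
This proves (b) and (c).

\textit{Step 4 - The stray force.} Step 3, \eqref{FORCE} and Lemma \ref{COUL}\,(a) give $\|F[f_j]\|_\infty\le\alpha\ell^C$ and $\|F[f_i]\|_\infty\le C\alpha\ell_i^2(\eps_i/\eps)^A$ for $i>j$. The sum over $i\ge j+2$ is at most $C\alpha\ell^2\theta^{2A}$, which is $o(\gamma)$ because $2A\ge\Lambda$. By \eqref{RESP} and \eqref{GAMMA}, $\|F\|_\infty\le\alpha\ell^C$ and $\|F[\mathcal R]\|_\infty\le\alpha\eps\ell^C=o(\gamma)$. With \eqref{LARGE} this proves (a).
\end{proof}

\subsection{Mixing and unmixing}

Fix a level $j<J$ and write $H=H_j$. For a particle of this level let $z_a=(q_a,p_a,\zeta_a)$ be its state after $a$ steps, $0\le a\le2n+D$. Thus $z_0$ is its state at $\tau=1$. The \emph{depth} after $a$ steps is
\[
d_a=\min\{a,\ n,\ 2n+D-a\}.
\]
The particle is \emph{regular} if $z_a\in\mathcal S$ for all $a$. In this case let $\sigma_1,\dots,\sigma_n$ be its signs in the mixing steps, let $\delta_a$ be the error from Lemma \ref{STEP} in step $a$, and put
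\[
\Sigma_a=\sum_{l=1}^a2^{d_l}\delta_l .
\]
By Lemma \ref{APRI}\,(a) and \eqref{GAMMA},
\begin{equation}\label{DELTA}
\delta_a=\int_{\text{step }a}\Gamma F_1\dd\tau+o(\gamma).
\end{equation}

\begin{lem}\label{REG}
\begin{itemize}
\item[\textnormal{(a)}] The starting points $z\in\supp H$ of irregular particles have measure at most $C\ell\sqrt\eps$. The passive coordinates of a regular particle stay within $O(\eps\ell^2)$ of their ideal motion.
\item[\textnormal{(b)}] Suppose that a regular particle satisfies $|\Sigma_l|\le\frac12$ for all $l<a$. Then, with $d=d_a$,
\begin{equation}\label{DIGIT}
2^dp_a=p_0+\Sigma_a+\sum_{l=1}^d2^{l-1}\sigma_l,\qquad q_0=2^{-d}q_a+\sum_{l=1}^d2^{-l}\sigma_l+O(\eps).
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
\textit{Item} (a): Suppose that $z_0,\dots,z_{a-1}\in\mathcal S$. Each step produces an error $O(\eps)$, and the ideal passive flow and its inverse have norm $O(\ell)$. So the passive error is $O(\eps\ell^2)$. The ideal passive motion of $\supp H$ stays in $[-\frac45,\frac45]^4$, because $2y_2^2+w_2^2\le\frac9{16}$ and $|w_3|\le\ell^{-2}$. With Lemmas \ref{IDEAL} and \ref{STEP} we obtain $z_a\in[-1,1]^6$. This also holds for $a=0$. Hence an irregular particle lies in $[-1,1]^6\setminus\mathcal S$ at one of $O(\ell)$ times. This set has measure $O(\sqrt\eps)$, and the flow is measure preserving.

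\textit{Item} (b): We use induction on $a$. For mixing and idle steps the claim is immediate from Lemmas \ref{IDEAL} and \ref{STEP}. If \eqref{DIGIT} holds with $d\ge1$ and $|\Sigma_a|\le\frac12$, then $|p_0+\Sigma_a|<1$, and therefore $\sgn p_a=\sigma_d$. So an unmixing step at depth $d$ uses the sign $\sigma_d$ and preserves \eqref{DIGIT}. The errors in the second identity add up to at most $C\eps\sum_l2^{-d_l}\le C\eps$.
\end{proof}

Let $n_1=\lfloor\frac15\log_2\frac1\eps\rfloor$ and $n_0=n-n_1$. The steps with $n_0<a\le2n+D-n_0$ are called \emph{deep}, and the others \emph{shallow}. By \eqref{DELTA}, Lemma \ref{APRI}\,(a), \eqref{KAPPA} and \eqref{GAMMA},
\begin{equation}\label{SHALLOW}
\sum_{a\text{ shallow}}2^{d_a}|\delta_a|\le2^{n_0}\alpha\ell^C\le\ell^C\eps^{1/5-1/100}\le\eps^{1/6}.
\end{equation}
In the deep steps the bound $\alpha\ell^C$ for the force of the pattern on itself is useless, since it exceeds the signal. At these times, however, the pattern is well mixed.

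\begin{lem}\label{QUIET}
During the deep steps, $\|F[f_j](\tau)\|_\infty=o(\gamma)$.
\end{lem}

\begin{proof}
Let $Y(\tau,z)$ be the position of the particle starting at $z$. Let $\hat Y(\tau,z)$ be its position in the ideal motion, with free flight for $\tau\le1$. The latter is defined almost everywhere on $\Omega=\{|q+p|\le1,\ |p|\le1\}\times\RR^4$. Fix a time $\tau$ in a deep step and a function $g$ with $\|g\|_{W^{1,\infty}}\le1$.

\textit{Step 1 - Reduction to the ideal motion.} The ideal motion up to the end of step $n_0$ is, up to null sets, a measure preserving bijection $\Psi:\Omega\to[-1,1]^2\times\RR^4$. For a regular particle starting at $z$ put $\hat z=\Psi^{-1}(z_{n_0})$. The map $z\mapsto\hat z$ is injective and measure preserving.

By \eqref{SHALLOW} and \eqref{DIGIT}, $n_0$ iterations of the inverse baker's map use the signs $\sigma_{n_0},\dots,\sigma_1$ and send $(q_{n_0},p_{n_0})$ to $(q_0+O(\eps),p_0+\Sigma_{n_0})$. The passive error is $O(\eps\ell^3)$. Therefore $|\hat z-z|\le C\eps^{1/6}$.

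The real trajectory of $z$ and the ideal trajectory of $\hat z$ coincide at the end of step $n_0$. As long as they use the same signs, a mixing or unmixing step at most doubles the difference of their active coordinates in the maximum norm, an idle step preserves it, and each step adds $O(\eps)$. During the deep steps their distance thus stays below $\ell^C4^{n_1}\eps\le\ell^C\eps^{3/5}<\sqrt\eps$. Since $z_a\in\mathcal S$, the signs do agree.

By Lemma \ref{REG}\,(a) and $\|H\|_{C^1}\le\ell^C$, it follows that
\[
\int H(z)g(Y(\tau,z))\dd z=\int_{\rm regular}H(\hat z)g(\hat Y(\tau,\hat z))\dd z+O(\ell^C\eps^{1/6}).
\]
Likewise $\int_{\rm regular}|H(\hat z)|\dd z=\|H\|_1+O(\ell^C\eps^{1/6})$. So the part of $H$ outside the range of $z\mapsto\hat z$ has $L^1$-norm $O(\ell^C\eps^{1/6})$, and
\begin{equation}\label{RED}
\int H\,g(Y)\dd z=\int_\Omega H\,g(\hat Y)\dd z+O(\ell^C\eps^{1/6}).
\end{equation}

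\textit{Step 2 - Decay of correlations.} Fix $\zeta$ and write $q+p=\sum_{l\ge1}2^{-l}\sigma_l$. Under normalized Lebesgue measure on the active part of $\Omega$, the variables $p,\sigma_1,\sigma_2,\dots$ are independent. At depth $d$ the ideal active coordinates are
\[
\sum_{l>d}2^{d-l}\sigma_l\qquad\text{and}\qquad2^{-d}\Big(p+\sum_{l\le d}2^{l-1}\sigma_l\Big),
\]
and a cut in the following step uses the sign $\sigma_{d+1}$ or $\sigma_d$. In the deep steps $d\ge n_0$, and $2^{-n_0/2}\le\eps$ by \eqref{KAPPA}.

Hence, up to an error $O(\eps)$, the function $g(\hat Y)$ depends only on the $\sigma_l$ with $l>n_0/2$. Up to an error $O(\eps\ell^C)$, the function $H$ depends only on $p$ and the remaining signs. Since $\iint H\dd q\dd p=0$, independence shows that the integral on the right of \eqref{RED} is $O(\eps\ell^C)$.

The spatial density of $\eps^{-A}f_j$ is bounded by $\ell^C$ by Lemma \ref{APRI}\,(b). Lemma \ref{COUL}\,(b) and \eqref{FORCE} now give $\|F[f_j](\tau)\|_\infty\le\alpha\ell^C\eps^{1/24}$. This is $o(\gamma)$ by \eqref{GAMMA}.
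\end{proof}

\subsection{Amplification}

\begin{prop}\label{AMP}
If $D$ is large enough and then $\eps_1$ is small enough, the following holds for all $J\ge2$ and $|\lambda|\le1$.
\begin{itemize}
\item[\textnormal{(a)}] $|s_J-32\lambda|\le1$.
\item[\textnormal{(b)}] If $j<J$ and $s_{j+1}=\pm1$, then $\pm s_j\ge1$.
\end{itemize}
\end{prop}

\begin{proof}
\textit{Item} (a): By Lemma \ref{APRI}, a particle of level $J$ enters the read-out with active coordinates $(q+p,p)+O(\eps^2)$. After the read-out its velocity changes by $o(1)$ up to time $t_J$. Thus \eqref{OUT} and \eqref{READ} give $s_J=32\lambda+o(1)$ and $|\mathbf s_J|\le C_0$.

\textit{Item} (b): The bound $|\mathbf s_i|\le C_0$ also holds for every $i<J$. Indeed, regular particles have $|W_i|\le C_0$ by \eqref{OUT}, and the others contribute at most $\ell_i^C\sqrt{\eps_i}$ by Lemmas \ref{APRI}\,(b) and \ref{REG}\,(a).

We work on level $j$. Let $\tau\ge1$ and $|y-D\e_1|\le10$. Label the particles of level $j+1$ by their starting points $z$ in their own variables, and let $Y(\tau,z)$ be their positions on level $j$. The change of variables between the two levels has Jacobian $\theta^{6m-3}$, so
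\[
F[f_{j+1}](\tau,y)=\alpha\theta^{A+6m-3}\int H_{j+1}(z)\,\mathcal N(y-Y(\tau,z))\dd z .
\]
We expand $\mathcal N$ about $y$ and use $\int H_{j+1}=0$ and Lemma \ref{APRI}\,(b),(c). This gives
\[
F[f_{j+1}](\tau,y)=\gamma\tau\big(-\partial\mathcal N(y)\,\mathbf s_{j+1}+o(1)\big).
\]
Here $-\partial\mathcal N(y)=D^{-3}\big(\mathrm{diag}(2,-1,-1)+O_0(1/D)\big)$. Since $\eps_1$ is chosen after $D$, we may absorb all terms $o(1)$ into $O_0(1/D)$. Lemmas \ref{APRI}\,(a) and \ref{QUIET} then show that along a regular particle, in all deep steps,
\[
F_1=2\gamma\tau D^{-3}\big(s_{j+1}+O_0(1/D)\big).
\]

We have $\tau\le3\tau_n$ in these steps, and $\tau=\tau_n(1+o(1))$ in the idle ones. By \eqref{DELTA}, the deep mixing and unmixing steps contribute at most $C_02^n\gamma\tau_nD^{-3}\le C_0/D$ to $\sum2^{d_a}|\delta_a|$. Since $\int\Gamma=\frac32$, each of the $D$ idle steps has
\[
2^n\delta_a=\frac\kappa D\big(s_{j+1}+O_0(1/D)\big).
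\]
Together with \eqref{SHALLOW} this gives, for large $D$,
\[
|\Sigma_a|\le\tfrac14+C_0/D\le\tfrac12\quad\text{for all }a,\qquad \Sigma_{2n+D}=\kappa s_{j+1}+O_0(1/D).
\]

So Lemma \ref{REG}\,(b) applies up to the last step, where the depth is $0$. A regular particle starting at $(q,p,\zeta)$ therefore enters the read-out with active coordinates $(q+p,\ p+\kappa s_{j+1})+O_0(1/D)$. Irregular particles contribute $o(1)$ to $s_j$. From \eqref{OUT} and \eqref{READ} we conclude that
\[
s_j=32\kappa\,s_{j+1}+O_0(1/D).
\]
Since $32\kappa\ge2$, the assertion follows for large $D$.
\end{proof}

\section{Non-uniqueness and the field-state operator}

\begin{proof}[Proof of Theorem \ref{MAIN}]
\textit{Step 1 - Shooting.} Fix $J$. By Lemma \ref{CITE}\,(a) every $s_j$ is a continuous function of $\lambda\in[-1,1]$. By Proposition \ref{AMP}\,(a) the range of $s_J$ contains $[-1,1]$. If the range of $s_{j+1}$ contains $[-1,1]$, then so does the range of $s_j$, by Proposition \ref{AMP}\,(b) and the intermediate value theorem. Given $s\in[-1,1]$, we can therefore choose $\lambda_J$ such that the classical solution $f^{(J)}$ for the field $B^{J,\lambda_J}$ has $s_1=s$.

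\textit{Step 2 - Compactness.} Fix $j$ and let $J>j$. Define $\tilde f^{(J)}=f_*+\sum_{i<j}g_i$ on $[0,t_j]$, and continue it for $t\ge t_j$ as a constant along the characteristics of $f^{(J)}$. By Lemma \ref{APRI}\,(a), $\|f^{(J)}-\tilde f^{(J)}\|_\infty\le\eps_j$ on $[0,T]$.

On $[t_j,T]$ the magnetic field is smooth and independent of $J$. The electric fields are uniformly bounded and uniformly log-Lipschitz by Lemmas \ref{BACK}\,(a) and \ref{COUL}\,(a). By Osgood's lemma the functions $\tilde f^{(J)}$ are equicontinuous, and their supports lie in a fixed ball. As $j$ was arbitrary, a subsequence of $(f^{(J)})$ converges uniformly to some $f^s$.

The electric fields converge uniformly and in $L^2$, and the magnetic fields converge uniformly. Hence $f^s$ is a continuous, nonnegative bounded solution for the field $B$, and it inherits the conservation laws. This also proves (b).

\textit{Step 3 - The solutions are different.} Particles of level $1$ never meet the fields of the other levels. So they solve the characteristic system with the electric field $E_{f^{(J)}}$ and the smooth magnetic field $B_1$. By Osgood's lemma they converge uniformly, along the subsequence, to the unique characteristics for $E_{f^s}$ and $B_1$. Thus $s=\e_1\cdot\int H_1W_1\dd z$ can be computed from $f^s$, and $f^s\ne f^{s'}$ for $s\ne s'$.

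Suppose that $f^s(t)=f^{s'}(t)$ for some $t>0$. Since $B$ is smooth for positive times, Proposition \ref{UNIQ} applies forward from $t$, and also backward after changing the signs of time, $v$ and $B$. It gives $f^s=f^{s'}$ on $]0,T]$, so $s=s'$. This proves (a).

\textit{Step 4 - There is no strong solution.} Let $g$ be a bounded solution on $[0,T']$ with $\partial_vg\in L^1(0,T';L^\infty)$. The difference $h=f^s-g$ satisfies
\[
\partial_th+v\cdot\partial_xh+(E_{f^s}+v\times B)\cdot\partial_vh=-E_h\cdot\partial_vg,\qquad h(0)=0 .
\]
Since $\mathcal N$ is locally integrable, Lemma \ref{CITE}\,(b) gives $\|h(t)\|_1\le C\int_0^t\|\partial_vg\|_\infty\|h\|_1$. Hence $f^s=g$ on $[0,T']$ for every $s$, which contradicts (a).
\end{proof}

We finally return to the tracking type cost functional of \cite[Sec.\,5]{knopf}. For a target $f_d$ and a weight $\mu\ge0$ it is defined on smooth fields by
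\[
\mathcal J(B)=\tfrac12\|f_B(T)-f_d\|_{L^2}^2+\tfrac\mu2\|D_xB\|_{L^2}^2 .
\]

\begin{cor}\label{COST}
Let $\beta<3$ and $k\ge2$, and let $\mathring f$ be the datum from Theorem \ref{MAIN}. The map $B\mapsto f_B(T)$, defined on the smooth fields in $\BB$, has no extension to $\BB$ that is continuous from the norm topology of $\VV$ to the space of distributions. There is also a target $f_d\in C^\infty_c(\RR^6)$ for which $\mathcal J$ has no continuous extension to $\BB$.
\end{cor}

\begin{proof}
Choose $f_d$ with $\int(f^1(T)-f^0(T))f_d\dd z\ne0$, and take the sequences from Theorem \ref{MAIN}\,(b) for $s=0$ and $s=1$. Both converge to $B$ in $\VV$, but the final states have different limits. Since $\|f^0(T)\|_2=\|f^1(T)\|_2$, the limits of $\mathcal J$ differ as well.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{CORR}]
\textit{Step 1 - The linearized problem.} Let $[0,L]$ be the main phase, and let $\hat Y(r,z)$ be the ideal position at time $r$ for the fixed sign $\sigma$. For a polynomial $u(r,\cdot)$ in $y$ with smooth coefficients put
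\[
\mathcal Lu(z)=\int_0^L\Gamma(r)\,u(r,\hat Y(r,z))\dd r,
\]
where $\Gamma(r)$ is the derivative of the ideal final $p$ with respect to $p(r)$. The function $\Gamma$ is a nonzero solution of $\Gamma''=-4\Gamma$, so its zeros are isolated. We claim that every polynomial in $z$ is of the form $\mathcal Lu$.

After an invertible affine substitution we may assume that $z$ is the state at $r=0$. Then
\[
\hat Y(r,z)=Y^0(r)+\Big(q\cos2r+\tfrac p2\sin2r,\ \ y_2\cos\sqrt2r+\tfrac{w_2}{\sqrt2}\sin\sqrt2r,\ \ y_3+rw_3\Big)
\]
with a smooth $Y^0$. Take $u=\varphi(r)\,(c\cdot(y-Y^0(r)))^d$ with $c\in\RR^3$ and smooth $\varphi$. This gives $\mathcal Lu=\int_0^L\Gamma\varphi\,(\omega(r,c)\cdot z)^d\dd r$, where
\[
\omega(r,c)=\Big(c_1\cos2r,\ \tfrac{c_1}2\sin2r,\ c_2\cos\sqrt2r,\ \tfrac{c_2}{\sqrt2}\sin\sqrt2r,\ c_3,\ c_3r\Big).
\]
Let $\mu$ be a linear functional on the homogeneous polynomials of degree $d$ that annihilates all these $\mathcal Lu$. Then the polynomial $Q(\omega)=\mu((\omega\cdot z)^d)$ vanishes at every $\omega(r,c)$. In suitable complex linear coordinates these points are
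\[
\big(c_1e^{2ir},\ c_1e^{-2ir},\ c_2e^{\sqrt2ir},\ c_2e^{-\sqrt2ir},\ c_3,\ c_3r\big),
\]
and the monomial with exponents $a_1,\dots,a_6$ takes the value
\[
c_1^{a_1+a_2}\,c_2^{a_3+a_4}\,c_3^{a_5+a_6}\;r^{a_6}\,e^{i(2(a_1-a_2)+\sqrt2(a_3-a_4))r}.
\]
Because $\sqrt2$ is irrational, these functions of $(c,r)$ are linearly independent. So $Q=0$. The coefficients of $Q$ are nonzero multiples of the values of $\mu$ on the monomials, hence $\mu=0$. This proves the claim.

\textit{Step 2 - Correction order by order.} Parametrize each kick by $r/\eps\in[0,1]$. Then every phase has a fixed duration, and the physical time is a smooth function of $t_0$, $\eps$ and the parameter of the phase. The right-hand side of the branch system, with any polynomial corrections of the stated form, is smooth in $(\eps,t_0,z)$ up to $\eps=0$. At $\eps=0$ it is the affine ideal system, and all its Taylor coefficients in $\eps$ are polynomials in $z$.

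Each Taylor coefficient of the flow of positive order solves a linear equation whose matrix does not depend on $z$ and whose source is a polynomial in the preceding coefficients. By induction these coefficients are polynomials in the initial state. They depend smoothly on $t_0$, and their degrees are bounded independently of $t_0$.

Suppose that $u^{(1)},\dots,u^{(i-1)}$ have been chosen so that the error in the final value of $p$ is $\eps^iQ_i(z;t_0)+O(\eps^{i+1})$ with a polynomial $Q_i$. For $i=1$ this holds without any correction. Adding $\eps^iu^{(i)}$ to $u_1$ in the main phase changes the final $p$ by $\eps^i\mathcal Lu^{(i)}+O(\eps^{i+1})$. The operator $\mathcal L$ does not depend on $t_0$. By Step 1 it has a linear right inverse on a finite dimensional space of polynomials that contains all $Q_i(\cdot\,;t_0)$. We can thus choose $u^{(i)}$, smooth in $t_0$, with $\mathcal Lu^{(i)}=-Q_i$. After $\Lambda-1$ such corrections, Taylor's theorem gives the assertion.
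\end{proof}

\end{document}
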